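# Convergence of Bilevel Group Lasso Learning through a Spherical Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

The groups of a Group Lasso penalty can be learned by bilevel optimization. Frecon, Salzo and Pontil replaced the lower level problem by a smooth dual algorithm and proved that its iterates converge, uniformly in the group structure, so that the approximate bilevel problems converge to the exact one. Their proof rests on Fenchel duality and on the theory of Bregman gradient methods. We give a direct proof with the same constants. After one coordinate is added to each group, the algorithm just accumulates a vector and rescales it onto a sphere, and the rate follows by expanding squares. The same computation doubles the admissible range of step-sizes, and an example shows that the new threshold cannot be raised.

## 1 Introduction

Group-sparse regression is most useful when the groups reflect the structure of the data, and this structure is often unknown. Frecon, Salzo and Pontil [1] proposed to learn it from several regression tasks. They encode $L$ groups of $P$ features by a matrix $\theta=[\theta_1\dots\theta_L]\in[0,1]^{P\times L}$. For a task with data $X\in\mathbb R^{N\times P}$ and $y\in\mathbb R^N$, the regressor $\hat w(\theta)$ is the unique minimizer of

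$$
\mathcal L(w,\theta)=\underbrace{\frac12\|y-Xw\|^2+\frac\epsilon2\|w\|^2}_{f(w)}+\underbrace{\lambda\sum_{l=1}^L\|\psi(\theta_l)\odot w\|}_{g(A_\theta w)},\tag{1}
$$

where $\lambda,\epsilon>0$ and $\psi$ is specified in Section 2. The matrix $\theta$ is then chosen to minimize a validation error.

In practice, $\hat w(\theta)$ is replaced by the $Q$-th iterate of a smooth algorithm. The main theorem of [1], Theorem 3.1, bounds the squared error of this iterate by an explicit multiple of $1/Q$. Theorem 2.1 of [1] turns this bound into convergence of the bilevel problems. We reprove both results and keep their numbers. The remaining theorem of [1] is a standard guarantee for the upper level solver proxSAGA and is not considered here.

**Related works.** The proof in [1] applies the convergence theorem of Bauschke, Bolte and Teboulle [2] to the dual of (1). It computes the Hessian of a Legendre function, deduces relative smoothness, evaluates a symmetry coefficient, and returns to the primal variables through a duality inequality. The analyses in [3, 4] dispense with the symmetry coefficient.

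The shortest existing route that we know is the energy argument of Sakabe [6, Section 3], which builds on [5]. It shows that, along gradient descent on a possibly unbounded convex function, the gradients approach a point of minimum norm. That argument uses the interpolation inequality for smooth convex functions [6, Proposition 2.2(iii)]. To apply it to (1), one must also rewrite the algorithm as gradient descent, establish the smoothness constant of the resulting function, and identify its conjugate.

Several of our ingredients come from earlier work. We use a one-step inequality twice, for monotonicity and for summation, as in [2, 3], and we share the minimum-norm viewpoint of [5, 6]. The curvature of a ball serves as a substitute for strong convexity in the analysis of follow-the-leader [7], and relations between Bregman distances and spheres appear in [8]. Theorem 2.1 is a classical type of stability result (see also [9]), for which we use the gap argument familiar from M-estimation [10, Theorem 5.7].

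**Contributions and outline.** Our contribution is a change of variables under which the analysis of the algorithm reduces to one identity,

$$
\|a\|=\|b\|\quad\Longrightarrow\quad\langle a-b,a\rangle=\tfrac12\|a-b\|^2.\tag{2}
$$

This identity does the work of the Hessian bound, of relative smoothness, and of the descent or interpolation inequality. The proof needs no theory of conjugate or Legendre functions, and it invokes no result from the works above. Section 2 states the bilevel result and Section 3 the rate of the algorithm. Section 4 concludes. Complete proofs are in the supplementary material.

**Notations.** Norms and inner products without subscript are Euclidean, and the norm of a linear map is its operator norm. The symbol $\odot$ denotes the entrywise product. The columns of $u\in\mathbb R^{P\times L}$ are $u_1,\dots,u_L$. We set $A_\theta w=(\psi(\theta_l)\odot w)_{1\le l\le L}$ and

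$$
K=\{u\in\mathbb R^{P\times L}:\|u_l\|\le\lambda\text{ for all }l\},\qquad g(v)=\lambda\sum_{l=1}^L\|v_l\|=\max_{u\in K}\langle u,v\rangle .
$$

## 2 The Bilevel Problem

### 2.1 Exact Problem

Let $\psi,\xi:[0,1]\to[0,1]$ be continuous increasing functions that fix $0$ and $1$, applied entrywise to vectors. The set of relaxed group structures

$$
\Theta=\Big\{\theta\in[0,1]^{P\times L}:\sum_{l=1}^L\xi(\theta_l)=\mathbb 1_P\Big\}
$$

is nonempty and compact.

**Problem 2.1** (Exact Problem). *Consider $T$ tasks and a continuous function $C:\mathbb R^{P\times T}\to\mathbb R$. Let $\hat{\mathbf w}(\theta)\in\mathbb R^{P\times T}$ collect the minimizers of (1) for these tasks. Minimize $\mathcal U(\theta)=C(\hat{\mathbf w}(\theta))$ over $\Theta$.*

### 2.2 Approximate Problem

**Problem 2.2** (Approximate Problem). *Let $\mathbf w^Q:\Theta\to\mathbb R^{P\times T}$ be any map, for instance the output of $Q$ steps of a lower level solver. Minimize $\mathcal U^Q(\theta)=C(\mathbf w^Q(\theta))$ over $\Theta$.*

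**Theorem 2.1** (Convergence to the Exact Problem). *Problem 2.1 has solutions. If $\mathbf w^Q\to\hat{\mathbf w}$ uniformly on $\Theta$, then $\inf_\Theta\mathcal U^Q\to\min_\Theta\mathcal U$ and $\operatorname{argmin}\mathcal U^Q\to\operatorname{argmin}\mathcal U$. The latter means that, for every $\eta>0$ and all large enough $Q$, every minimizer of $\mathcal U^Q$ lies within distance $\eta$ of $\operatorname{argmin}\mathcal U$.*

The proof is in Section A.1. The substantial point is the hypothesis of uniform convergence, to which we now turn.

## 3 The Lower Level Algorithm

The tasks are solved separately, so we consider only one. We fix $\theta$ and write $A=A_\theta$ and $\hat w=\hat w(\theta)$.

### 3.1 Dual Problem

Set

$$
H=X^\top X+\epsilon\,\mathrm{Id},\qquad \langle a,b\rangle_H=\langle a,Hb\rangle,\qquad z(u)=H^{-1}(X^\top y-A^\top u).
$$

For all $u,u'\in\mathbb R^{P\times L}$ and $w\in\mathbb R^P$, these definitions give

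$$
\langle u-u',Aw\rangle=\langle z(u')-z(u),w\rangle_H,\tag{3}
$$

$$
f(w)+\langle u,Aw\rangle=\tfrac12\|w-z(u)\|_H^2-\tfrac12\|z(u)\|_H^2+\tfrac12\|y\|^2.\tag{4}
$$

**Problem 3.1** (Dual Problem). *Find a minimizer $\hat u$ of $\|z(u)\|_H$ over $u\in K$.*

A solution exists because $K$ is compact. This is the dual problem of [1]: by (4), the objective $f^*(-A^\top u)$ minimized there over $K$ equals $\frac12\|z(u)\|_H^2-\frac12\|y\|^2$.

### 3.2 Algorithm and Convergence

**Algorithm 1** (Dual forward-backward scheme of [1]). Take $\gamma>0$ and $u^0$ in the interior of $K$. For $q=0,1,\dots$ and $l=1,\dots,L$, set

$$
w^q=z(u^q),\qquad
v_l^{q+1}=\frac{u_l^q}{\sqrt{\lambda^2-\|u_l^q\|^2}}+\gamma(Aw^q)_l,\qquad
u_l^{q+1}=\frac{\lambda v_l^{q+1}}{\sqrt{1+\|v_l^{q+1}\|^2}}.
$$

The choice made in [1] is $u^0=0$. We also put $v_l^0=u_l^0/\sqrt{\lambda^2-\|u_l^0\|^2}$. The constant in the rate is the Bregman distance of $\Phi(u)=-\sum_l\sqrt{\lambda^2-\|u_l\|^2}$, of which we need only the formula

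$$
D_\Phi(u,u^0)=\Phi(u)-\Phi(u^0)-\langle v^0,u-u^0\rangle .\tag{5}
$$

**Theorem 3.1** (Convergence of the Dual Scheme). *Suppose that $\kappa:=\gamma\lambda\|A\|^2/\epsilon\le1$. Then $w^Q\to\hat w$. More precisely, for every solution $\hat u$ of Problem 3.1 and every $Q\ge1$,*

$$
\frac12\|w^Q-\hat w\|^2\le\frac{D_\Phi(\hat u,u^0)}{\epsilon\gamma Q}.\tag{6}
$$

*For $\gamma=\epsilon\lambda^{-1}\|A\|^{-2}/2$, the right-hand side is $2\lambda\epsilon^{-2}\|A\|^2D_\Phi(\hat u,u^0)/Q$, which is the bound of [1].*

The proof is in Section A.2.

**Remark 3.1.** For $u^0=0$, formula (5) gives $D_\Phi(\hat u,0)\le\lambda L$. If the step-sizes satisfy $\kappa\le1$ and $\gamma\ge\gamma_0>0$ for every $\theta$, it follows that

$$
\sup_{\theta\in\Theta}\|w^Q(\theta)-\hat w(\theta)\|^2\le\frac{2\lambda L}{\epsilon\gamma_0Q}.
$$

Since $\|A_\theta\|^2\le L$, this covers the step-size of [1] with $\gamma_0=\epsilon/(2\lambda L)$. Hence Theorem 2.1 applies when each task is solved by Algorithm 1.

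### 3.3 Larger Step-Sizes

The next result, proved in Section A.3, is a by-product and is not needed for the two theorems.

**Proposition 3.1** (Step-Size Threshold). *If $1<\kappa<2$, then (6) holds with its right-hand side divided by $2-\kappa$. For every $\kappa>2$, there is an instance with $u^0=0$ for which $(w^q)$ does not converge.*

## 4 Conclusion

The convergence guarantees of [1] follow from elementary Euclidean geometry once the dual variables are viewed as points on spheres. The argument is tailored to the function $\Phi$ used in [1], and it does not replace the general theory for other Bregman distances. We have not settled the boundary case $\kappa=2$.

---

# Supplementary Material

## A Proofs

### A.1 Convergence of the Bilevel Problems

**Proof of Theorem 2.1.** Fix a task, let $\theta,\theta'\in\Theta$, and put $w=\hat w(\theta)$ and $w'=\hat w(\theta')$. Comparison with the value of (1) at $0$ gives $\|w\|,\|w'\|\le R:=\|y\|/\sqrt\epsilon$. By strong convexity,

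$$
\tfrac\epsilon2\|w-w'\|^2\le\mathcal L(w',\theta)-\mathcal L(w,\theta).
$$

Add the same inequality with $\theta$ and $\theta'$ exchanged. Since $g$ is $\lambda\sqrt L$-Lipschitz,

$$
\epsilon\|w-w'\|^2\le g(A_\theta w')-g(A_{\theta'}w')+g(A_{\theta'}w)-g(A_\theta w)\le2\lambda\sqrt L\,R\,\|A_\theta-A_{\theta'}\|.
$$

Thus $\hat{\mathbf w}$ and $\mathcal U$ are continuous, and $\mathcal U$ attains its minimum $m$ on $\Theta$.

For large $Q$, all values of $\mathbf w^Q$ and $\hat{\mathbf w}$ lie in one compact ball, on which $C$ is uniformly continuous. Hence $\delta_Q:=\sup_\Theta|\mathcal U^Q-\mathcal U|\to0$. We have $|\inf\mathcal U^Q-m|\le\delta_Q$, and therefore $\mathcal U\le m+2\delta_Q$ at every minimizer of $\mathcal U^Q$.

Given $\eta>0$, compactness provides $c>0$ such that $\mathcal U\ge m+c$ on the set $\{\theta\in\Theta:\operatorname{dist}(\theta,\operatorname{argmin}\mathcal U)\ge\eta\}$. Once $2\delta_Q<c$, this set contains no minimizer of $\mathcal U^Q$. $\square$

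### A.2 Convergence of the Dual Scheme

We first identify the limit.

**Lemma A.1** (Minimum-Norm Point). *If $\hat u$ solves Problem 3.1, then $z(\hat u)=\hat w$. Moreover, for every $u\in K$,*

$$
\langle\hat w,z(u)-\hat w\rangle_H\ge0,\qquad\text{that is,}\qquad\|z(u)-\hat w\|_H^2\le\|z(u)\|_H^2-\|\hat w\|_H^2.\tag{7}
$$

*Proof.* The point $p=z(\hat u)$ has least $H$-norm in the convex set $z(K)$. For $u\in K$, expand $\|p+t(z(u)-p)\|_H^2\ge\|p\|_H^2$ and let $t\downarrow0$. Together with (3), this gives

$$
0\le\langle p,z(u)-p\rangle_H=\langle\hat u-u,Ap\rangle .
$$

So $\langle\hat u,Ap\rangle=g(Ap)$. By (4), every $w$ then satisfies

$$
\mathcal L(w,\theta)\ge f(w)+\langle\hat u,Aw\rangle\ge f(p)+\langle\hat u,Ap\rangle=\mathcal L(p,\theta).
$$

Hence $p=\hat w$, and (7) follows. $\square$

We now add one coordinate to each group. For $u\in K$, define $U$ by

$$
U_l=\Big(\sqrt{\lambda^2-\|u_l\|^2},\;u_l\Big)\in\mathbb R^{1+P},\qquad\text{so that }\|U_l\|=\lambda .
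$$

Let $U^q$ be the lift of $u^q$, and set

$$
V_l^q=(1,v_l^q),\qquad E_q(u)=\frac2\gamma\langle U^q-U,V^q\rangle .
$$

Then $E_q(u^q)=0$, and (5) reads $E_0(u)=\frac2\gamma D_\Phi(u,u^0)$.

**Lemma A.2** (Spherical Lift). *For all $q\ge0$ and $u\in K$, we have $E_q(u)\ge0$ and*

$$
\|w^q-z(u)\|_H^2\le\kappa E_q(u),\tag{8}
$$

$$
E_q(u)-E_{q+1}(u)=E_q(u^{q+1})+2\langle w^q,w^{q+1}-z(u)\rangle_H.\tag{9}
$$

*Proof.* For $q\ge1$, the vector $\lambda V_l^q/\|V_l^q\|$ has norm $\lambda$, a positive first entry, and remaining entries $u_l^q$. It therefore equals $U_l^q$. Comparing first entries gives

$$
V_l^q=U_l^q/r_l^q,\qquad r_l^q:=\sqrt{\lambda^2-\|u_l^q\|^2}\in(0,\lambda].\tag{10}
$$

This also holds for $q=0$, by the definition of $v^0$. Identity (2) now yields

$$
E_q(u)=\frac1\gamma\sum_{l=1}^L\frac{\|U_l^q-U_l\|^2}{r_l^q}\ge\frac{\|u^q-u\|^2}{\gamma\lambda}.
$$

Since $H\succeq\epsilon\,\mathrm{Id}$, we also have $\|z(u^q)-z(u)\|_H^2\le\epsilon^{-1}\|A\|^2\|u^q-u\|^2$. This proves (8).

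By (10), $v_l^q=u_l^q/r_l^q$, so Algorithm 1 gives $V_l^{q+1}=V_l^q+\gamma\,(0,(Aw^q)_l)$. By bilinearity,

$$
\langle U^q-U,V^q\rangle-\langle U^{q+1}-U,V^{q+1}\rangle=\langle U^q-U^{q+1},V^q\rangle+\gamma\langle u-u^{q+1},Aw^q\rangle .
$$

In view of (3), this is (9). $\square$

**Proof of Theorem 3.1.** As $\kappa\le1$, inequality (8) gives $E_q(u^{q+1})\ge\|w^q-w^{q+1}\|_H^2$. Insert this in (9) and expand the square. For every $u\in K$,

$$
E_q(u)-E_{q+1}(u)\ \ge\ \|w^{q+1}\|_H^2+\|w^q\|_H^2-2\langle w^q,z(u)\rangle_H\ \ge\ \|w^{q+1}\|_H^2-\|z(u)\|_H^2 .
$$

For $u=u^q$, the left-hand side is nonpositive, so $\|w^q\|_H$ is nonincreasing in $q$. Now take $u=\hat u$, sum over $q<Q$, and use Lemma A.1:

$$
\epsilon Q\|w^Q-\hat w\|^2\le Q\big(\|w^Q\|_H^2-\|\hat w\|_H^2\big)\le\sum_{q=1}^{Q}\big(\|w^q\|_H^2-\|\hat w\|_H^2\big)\le E_0(\hat u)=\frac2\gamma D_\Phi(\hat u,u^0).\tag{11}
$$

This is (6). $\square$

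### A.3 Larger Step-Sizes

**Proof of Proposition 3.1.** Lemma A.2 holds for every step-size. Let $1<\kappa<2$, and put $d=w^{q+1}-w^q$ and $e=w^{q+1}-\hat w$. Take $u=u^q$ in (9) and apply (8) twice:

$$
0=E_{q+1}(u^q)+E_q(u^{q+1})+2\langle w^q,d\rangle_H\ge\tfrac2\kappa\|d\|_H^2+2\langle w^q,d\rangle_H\ge\|w^{q+1}\|_H^2-\|w^q\|_H^2 .
$$

So $\|w^q\|_H$ is again nonincreasing. Next take $u=\hat u$ in (9). Since $w^q=\hat w+e-d$, and $\langle\hat w,e\rangle_H\ge0$ by (7),

$$
\begin{aligned}
E_q(\hat u)-E_{q+1}(\hat u)&\ge\tfrac1\kappa\|d\|_H^2+2\langle\hat w+e-d,e\rangle_H\\
&=\tfrac1\kappa\|d-\kappa e\|_H^2+(2-\kappa)\|e\|_H^2+2\langle\hat w,e\rangle_H\\
&\ge(2-\kappa)\big(\|w^{q+1}\|_H^2-\|\hat w\|_H^2\big).
\end{aligned}
$$

Summing as in (11) proves the first claim.

Finally, let $\kappa>2$. Take $N=P=L=1$ and $\theta=1$, so that $A=1$ and $\gamma\lambda>2\epsilon$. Choose $X>0$ so small that $H=X^2+\epsilon<\gamma\lambda/2$. Define $t>0$ by $\sqrt{1+t^2}=\gamma\lambda/(2H)$, and set $y=Ht/(\gamma X)$. Starting from $u^0=0$, Algorithm 1 produces

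$$
w^0=t/\gamma,\qquad v^1=t,\qquad u^1=2Ht/\gamma,\qquad w^1=-t/\gamma,\qquad v^2=u^2=0 .
$$

Hence $w^q=(-1)^qt/\gamma$, which does not converge. $\square$
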